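# Sparse recovery thresholds for Gabor frames generated by dense difference sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bojarovska and Paternostro observed numerically that the Gabor frame generated by the quadratic residues recovers sparse vectors about as well as Alltop and random Gabor frames, although its coherence is close to $1/2$. Complements of difference sets are again difference sets, and they push the coherence towards $1$. We ask how far it can be pushed before recovery suffers. For $(N,K,\lambda)$ difference sets of positive density with square-root cancellation, including the quadratic sets and the complements of all Singer sets, we find the sharp threshold of Basis Pursuit for random supports and phases. It is $N/\log N$ when $N-K\gg N/\log^2N$ and $\sqrt{\pi N(N-K)/2}$ when $N-K\ll N/\log^2N$. We also determine the curve that joins these two laws.

## 1. Introduction

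A finite Gabor frame consists of the $N^2$ translations and modulations of one window in $\mathbb C^N$. Such frames serve as measurement matrices in sparse recovery, usually with an Alltop or a random window, because these have small coherence [1, 10]. Bojarovska and Paternostro [2] took as window the characteristic function of an $(N,K,\lambda)$ difference set. By their coherence formula, the frame has coherence $\mu=(K-1)/(N-1)$ when the set is dense. For the quadratic residues this is about $1/2$. Their experiments nevertheless showed almost the same recovery rates as for the two classical windows, and they left the explanation open.

The standard theory does not reach these frames. For unit norm tight frames, recovery of order $N/\log N$ randomly placed coefficients is guaranteed when the coherence is of order $1/\log N$ [3, 15]. For random Gabor windows the same order is known, without a sharp constant [10]. Many deterministic matrices exhibit the Gaussian phase transition in experiments [9]. Chen, Zhang, Ji, Dong and Liu [4] recently proved this for bounded redundancy, under a condition that forces the coherence to vanish. Schnass [13] treats coherent dictionaries, for random supports that are conditioned to contain no coherent pair.

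The construction of [2] suggests a further question. The complement of a difference set is a difference set, and the two windows have the same Fourier magnitudes at all nonzero frequencies. But the coherence of a complement can be as large as about $1-N^{-1/2}$. *How dense can a difference set be before its Gabor frame becomes worse for sparse recovery, and what is the threshold from then on?*

We answer this for dense difference sets satisfying a character sum bound, which we verify for the dense families in [2] and for complements. The threshold is asymptotic to $N/\log N$ if and only if $(1-\mu)\log^2N\to\infty$. This is the value suggested by the complex Gaussian phase transition [8] at undersampling ratio $1/N$, so it accounts asymptotically for the experiment in [2]. For denser sets the coherent pairs inside the support take over, and the threshold moves along an explicit curve to $\sqrt{\pi N(N-K)/2}$. To our knowledge, neither the thresholds nor their orders of magnitude were known for these frames.

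Section 2 introduces the frames and states the threshold. Section 3 collects the properties of a random support. In Section 4 we construct a dual certificate below the threshold, and in Section 5 we show that none exists above it.

## 2. Gabor systems generated by dense difference sets

### 2.1. Background

A set $\mathcal K\subset\mathbb Z_N$ of size $K$ is an $(N,K,\lambda)$ *difference set* if every nonzero residue is a difference of two of its elements in exactly $\lambda$ ways. Put $\omega=e^{2\pi i/N}$. Then
$$\Big|\sum_{x\in\mathcal K}\omega^{jx}\Big|^2=K-\lambda=\frac{K(N-K)}{N-1}\qquad(j\ne0).\tag{1}$$
The complement of $\mathcal K$ is a difference set with the same value of $K-\lambda$.

Let $M_jg(x)=\omega^{jx}g(x)$, $T_tg(x)=g(x-t)$ and $v=\chi_{\mathcal K}/\sqrt K$. The matrix $\Phi_{\mathcal K}$ has the columns $M_jT_tv$, indexed by *atoms* $a=(j,t)\in\mathbb Z_N^2$. Inner products are linear in the first argument, and $(x,y)=\operatorname{Re}\langle x,y\rangle$.

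Basis Pursuit *recovers* $x$ if $x$ is the unique minimizer of $\|z\|_1$ subject to $\Phi_{\mathcal K}z=\Phi_{\mathcal K}x$. Let $P_{\mathcal K}(k)$ be the probability of recovery when the support is a uniformly random $k$-set and the phases are independent and uniform. By the triangle inequality, recovery is preserved when moduli are decreased, and it is also invariant under scaling. Hence the moduli play no role, and $P_{\mathcal K}(k)$ is nonincreasing in $k$.

We use the standard optimality conditions, see [6, Chapter 4]. Let the columns of the matrix be $\psi_a$, and let $x$ have phases $s_a$ on its support $S$. If $x$ is recovered, there is a *certificate*, that is, a vector $Y$ with
$$\langle Y,\psi_a\rangle=s_a\quad(a\in S),\qquad|\langle Y,\psi_a\rangle|\le1\quad(a\notin S).\tag{2}$$
Conversely, $x$ is recovered if (2) holds with strict inequalities and the columns indexed by $S$ are linearly independent.

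### 2.2. Definition and statement of the threshold

**Definition 2.1.** A family of difference sets with $N\to\infty$ has *square-root cancellation* if
$$\max_{j,t\neq0}\Big|\sum_{x\in\mathcal K\cap(\mathcal K+t)}\omega^{jx}\Big|\le N^{o(1)}\sqrt{K-\lambda}.\tag{3}$$
It is *admissible* if, in addition, $cN\le K\le N-2$ for a constant $c>0$.

**Proposition 2.2.** *Square-root cancellation is preserved by taking complements. It holds for quadratic, quartic and Singer difference sets, and for all difference sets with $N-K\le N^{2/3}$.*

*Proof.* By (1), complementation changes the sum in (3) by at most $2\sqrt{K-\lambda}$. If $N-K\le N^{2/3}$, the sum for the complement has at most $(N-K)^2/N\le\sqrt{N-K}$ terms.

For quadratic and quartic residues, expand $\chi_{\mathcal K}$ in multiplicative characters. Weil's bound $\sum_x\chi_1(x)\chi_2(x-t)\omega^{jx}=O(\sqrt N)$ gives (3).

A Singer set consists of the classes of trace zero in $\mathbb F_{q^{d+1}}^*/\mathbb F_q^*$, where $d\ge2$, and has $K-\lambda=q^{d-1}$. The sum in (3) has the form
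$$\frac1{(q-1)q^2}\sum_{b,b'\in\mathbb F_q}\ \sum_{x\ne0}\chi(x)\,\psi\big(\operatorname{Tr}((b+b'\xi)x)\big),$$
where $\xi\notin\mathbb F_q$, and $\chi$ and $\psi$ are nontrivial multiplicative and additive characters. The inner sum vanishes for $b=b'=0$. Otherwise it is a Gauss sum of modulus $q^{(d+1)/2}$. The total is at most $2\sqrt{K-\lambda}$ in modulus. ∎

Throughout, put
$$L=\log N,\qquad\eta=\sqrt{(N-K)/K},$$
and let $G$ be a standard complex Gaussian variable, so that $\mathbb P(|G|>r)=e^{-r^2}$. For $\vartheta>0$ define
$$B(\vartheta)=\mathbb E(|G|-\vartheta)_+=\int_\vartheta^\infty e^{-r^2}dr,\qquad A(\vartheta)=\mathbb E\,|G|\min(|G|,\vartheta)=1-e^{-\vartheta^2}+\vartheta B(\vartheta).$$
The function $\vartheta A/(2B)$ increases strictly from $0$ to $\infty$. We may therefore set
$$k_*=A(\vartheta)\frac N{\log N},\qquad\text{where}\qquad\frac{\vartheta A(\vartheta)}{2B(\vartheta)}=\frac{N-K}{K}\log^2N.\tag{4}$$

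**Theorem 2.3.** *For every admissible family and every $\varepsilon\in(0,1)$,*
$$P_{\mathcal K}(k)\to1\quad\text{if }k\le(1-\varepsilon)k_*,\qquad\qquad P_{\mathcal K}(k)\to0\quad\text{if }k\ge(1+\varepsilon)k_*.$$

**Corollary 2.4.** *For an admissible family, the threshold is asymptotic to $N/\log N$ if and only if $(1-\mu)\log^2N\to\infty$. If $(1-\mu)\log^2N\to0$, it is asymptotic to $\sqrt{\pi N(N-K)/2}$.*

*Proof.* We have $1-\mu=(N-K)/(N-1)\asymp\eta^2$, and $A(\vartheta)\to1$ exactly when $\vartheta\to\infty$. If $\eta L\to0$, then $\vartheta\to0$, $B\to\sqrt\pi/2$ and $A\sim\vartheta\sqrt\pi/2$. Hence $\vartheta\sim\sqrt2\,\eta L$ and $k_*\sim\sqrt{\pi/2}\,\eta N$. ∎

The complement of a Singer set has $\eta^2\sim1/(q-1)$ and $L\sim d\log q$. Every point of the curve (4) therefore occurs as a limit.

| Family | Limit of $\mu$ | Threshold |
|---|---|---|
| Quadratic | $1/2$ | $N/\log N$ |
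| Singer, $q$ fixed | $1/q$ | $N/\log N$ |
| Complement of Singer, $1\ll q\ll\log^2N$ | $1$ | $N/\log N$ |
| Complement of Singer, $q\asymp\log^2N$ | $1$ | $A(\vartheta)N/\log N$ |
| Complement of Singer, $q\gg\log^2N$ | $1$ | $N\sqrt{\pi/(2q)}$ |
| Complement of any set with $\lambda=1$ | $1$ | $\sqrt{\pi/2}\,N^{3/4}$ |

### 2.3. Clusters

From now on the family is admissible. The complement of $\mathcal K$ has at least two elements, so $(N-K)(N-K-1)\ge N-1$. Thus $N^{-1/4}\le\eta\le C$. We write $\tilde O(x)$ for a quantity bounded by $N^{o(1)}x$, uniformly in all indices. The positive constants $c,C$ may change from line to line.

We use coordinates $y(l)=\langle y,e_l\rangle$ in the Fourier basis $e_l=M_l\mathbf 1/\sqrt N$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ on $\mathbb C^N$ refer to these coordinates. Let $u$ be the normalization of $\chi_{\mathcal K}-K/N$, and put $u_{j,t}=M_jT_tu$. Then $M_jT_tv=\sqrt{K/N}\,\psi_{j,t}$, where
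$$\psi_{j,t}=e_j+\eta\,u_{j,t}.$$
We work with the columns $\psi_a$. The $N$ atoms with a given $j$ form the *cluster* $j$.

**Proposition 2.5.** *We have $u_{j,t}(j)=0$, and $|u_{j,t}(l)|=(N-1)^{-1/2}$ for $l\ne j$. Moreover,*
$$\sum_tu_{j,t}=0,\qquad\frac1N\sum_tu_{j,t}u_{j,t}^*=\frac{I-e_je_j^*}{N-1},\tag{5}$$
*and $|\langle u_a,u_b\rangle|=\tilde O(1/(\eta\sqrt N))$ for $a\ne b$.*

*Proof.* The moduli follow from (1), and (5) follows from $u_{j,t}(l)=\omega^{(j-l)t}u(l-j)$. Distinct atoms in one cluster have inner product $-1/(N-1)$. For $j\ne0$, the number $\frac{K(N-K)}N\langle u_{j,t},u\rangle$ is $O(\sqrt{K-\lambda})$ if $t=0$. If $t\neq0$, it differs from the sum in (3) by $O(\sqrt{K-\lambda})$. Finally, $K-\lambda\asymp\eta^2N$. ∎

**Remark 2.6.** The proof balances two requirements on a certificate. First, an active atom must stand out among the $N$ atoms of its cluster, which leads to the scale $N/\log N$. Second, about $k^2/(2N)$ clusters contain two active atoms. Their phases must be separated by the terms $\eta\langle Y,u_a\rangle$, while averaging (2) over a cluster forces $\|Y\|_\infty\le1$. This leads to the scale $\eta N$.

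## 3. Random supports

### 3.1. Setting and tools

By monotonicity we may take $k=\lfloor(1\pm\varepsilon)k_*\rfloor$. Put
$$m=\frac{k^2}{2N},\qquad\alpha=\frac{kL}N,\qquad\beta=\frac m{\eta^2N}.$$
Since $k\asymp\min(\eta N,N/L)$, we have $c\sqrt N\le m\le C\min(\eta^2N,N/L^2)$.

It suffices to prove the theorem along a subsequence of any given subsequence. We thus assume that $\vartheta$ converges in $[0,\infty]$, that $(\alpha,\beta)\to(\alpha_0,\beta_0)$, and that either $\eta\le N^{-c}$ or $\eta=N^{-o(1)}$.

A *profile* is a smooth map $f:\mathbb C\to\mathbb C$ of the form $f(z)=h(|z|)z$, with $h$ real, whose derivatives of each positive order are bounded. Profiles act on vectors coordinatewise. Put
$$d_f=\mathbb Ef(G)\overline G,\qquad\sigma_f^2=\mathbb E|f(G)|^2.$$

**Lemma 3.1.** (i) *If $k\sim(1-\varepsilon)k_*$, there are a bounded profile $f$ with $d_f>0$ and a number $\gamma\in(0,1)$ such that*
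$$\alpha_0\sigma_f^2<\gamma d_f^2,\qquad\beta_0\|f\|_\infty^2<(1-\gamma)d_f^2.$$
(ii) *Let $k\sim(1+\varepsilon)k_*$. If $\alpha_0=0$, then $\beta_0>\pi/4$. If $\alpha_0>0$, there are a profile $f$ and $\gamma\in(0,1)$ such that $\sigma_f^2<\gamma\alpha_0$, and either $f$ is the identity or $(\mathbb E|G-f(G)|)^2<(1-\gamma)\beta_0$.*

*Proof.* At $k=k_*$ we have $(\alpha,\beta)=(A,AB/\vartheta)$. The projection $f$ onto the disc of radius $\vartheta$ has $d_f=A$, $\sigma_f^2=1-e^{-\vartheta^2}$ and $\mathbb E|G-f(G)|=B$. Therefore, at $k=k_*$,
$$\alpha\sigma_f^2+\beta\|f\|_\infty^2=d_f^2,\qquad\frac{\sigma_f^2}\alpha+\frac{(\mathbb E|G-f(G)|)^2}\beta=1.$$
Multiplying $k$ by $1\pm\varepsilon$ multiplies $\alpha$ by $1\pm\varepsilon$ and $\beta$ by $(1\pm\varepsilon)^2$. If the limit of $\vartheta$ is finite and positive, this gives the strict inequalities. They survive convolution of $f$ with a narrow Gaussian.

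If $\vartheta\to0$ or $\vartheta\to\infty$, then $(A,AB/\vartheta)$ tends to $(0,\pi/4)$ or $(1,0)$. For (i), use a disc of sufficiently small or sufficiently large fixed radius, respectively. For (ii), use the identity when $\vartheta\to\infty$. ∎

We draw the atoms $a_i=(j_i,t_i)$ and the phases $s_i$, $1\le i\le k$, independently and uniformly. The atoms are distinct with high probability (w.h.p.), that is, with probability tending to one. So this model is equivalent to the original one, and we identify $i$ with $a_i\in S$.

Let $n_j$ be the number of active atoms in cluster $j$, and let $J=\{j:n_j>0\}$. Let $S_1$ consist of the active atoms that are alone in their cluster, and put $S_2=S\setminus S_1$. For $y\in\mathbb C^N$, let $\tilde y$ be $y$ with its coordinates in $J$ set to zero.

The number of pairs with $j_i=j_{i'}$ has mean $\sim m$ and variance at most its mean. The expected number of such triples is $o(m)$. Hence w.h.p.
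$$k-|J|\sim m,\qquad|S_2|\sim2m,\qquad|S_1|\sim k,$$
and a union bound gives $\max n_j\le L$. Given its size, $J$ is uniformly distributed. Hoeffding's inequality for sampling without replacement and Proposition 2.5 therefore give w.h.p.
$$|\langle u_a,u_b\rangle|+|\langle\tilde u_a,u_b\rangle|=\tilde O\big(1/(\eta\sqrt N)\big)=\tilde O(m^{-1/2})\qquad(a\ne b).\tag{6}$$
We fix $j_1,\dots,j_k$ with these properties. Only the $t_i$ and $s_i$ remain random.

Two concentration inequalities will be used repeatedly.

**(F)** *Freedman's inequality* [16, Theorems 1.2 and 3.1]. Consider a Hermitian $n\times n$ martingale that starts at $0$ and has increments of norm at most $R$. The probability that its largest eigenvalue reaches $x$, while its predictable quadratic variation has norm at most $v$, is at most
$$n\exp\Big(-\frac v{R^2}\,\mathsf h\Big(\frac{Rx}v\Big)\Big)\le n\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big),\qquad\mathsf h(y)=(1+y)\log(1+y)-y.$$
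In particular, let $0\preceq A_i\preceq RI$ be adapted matrices of size at most $N$. Then
$$\Big\|\sum\mathbb E_{i-1}A_i\Big\|=o(LR)\ \text{ w.h.p.}\quad\Longrightarrow\quad\Big\|\sum A_i\Big\|=o(LR)\ \text{ w.h.p.}\tag{7}$$
To see this, apply the first bound to the increments $A_i-\mathbb E_{i-1}A_i$, with $v=o(LR^2)$ and $x$ any fixed positive multiple of $LR$.

**(T)** *Concentration on the torus.* A Lipschitz function $F$ of the phases satisfies
$$\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\big\||\nabla F|\big\|_{L^p}\quad(p\ge2),\qquad\mathbb P(|F-\mathbb EF|>x)\le2e^{-cx^2/\operatorname{Lip}(F)^2}.$$
These follow from the Gaussian inequalities in [11], because the uniform measure on the circle is a Lipschitz image of a Gaussian measure.

### 3.2. Conditioning and interpolation

Let $U$, $\tilde U$ and $\Psi$ have the columns $u_{a_i}$, $\tilde u_{a_i}$ and $\psi_{a_i}$. A subscript $1$ or $2$ restricts the columns to $S_1$ or $S_2$. Let $E$ have the columns $e_j$, $j\in J$, and let $E_1$ have the columns $e_{j_i}$, $i\in S_1$. Put $H=\tilde U^*\tilde U-I$.

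**Lemma 3.2.** *The following hold w.h.p.*

(i) *The norms of $U^*U-I$, $E^*U$ and $H$ are $o(1)$, and $\Psi$ is injective.*

(ii) *If $\eta=N^{-o(1)}$, then $\|\tilde U_2^*\tilde U_2-I\|=o(L^{-1/2})$, and $\|\tilde U_2^*u_a\|_2^2=O(m/N)$ for all $a\notin S_2$.*

*Proof.* By (5) and (7) with $R=1$, we have $\|U\|^2=o(L)$. The matrices $E^*u_{a_i}u_{a_i}^*E$, with $R=k/(N-1)$, similarly give $\|E^*U\|^2=o(Lk/N)=o(1)$.

For fixed $a$, the sum $\sum_{i:a_i\ne a}|\langle u_{a_i},u_a\rangle|^2$ has mean at most $k/(N-1)$. Its terms are at most $N^{-1/2+o(1)}$, while $k/N\ge cN^{-1/4}$. By (F), w.h.p. all these sums are at most $R=2k/N$.

Let $y_i$ be the $i$th column of the strictly upper triangular part of $U^*U$, replaced by zero if its squared norm exceeds $R$. W.h.p. no replacement occurs, and
$$\Big\|\sum\mathbb E_{i-1}y_iy_i^*\Big\|\le\frac{k\|U\|^2}{N-1}=o(LR).$$
So (7) gives $\|U^*U-I\|^2=o(Lk/N)=o(1)$. Now $H=U^*U-I-U^*EE^*U$ is also small. The matrix $[E,U]$ is injective, and hence so is $\Psi$.

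For (ii), repeat the argument with $\tilde U_2$ and $R=Cm/N$. The individual terms are now at most $N^{-1+o(1)}$, and $R=N^{-o(1)}$. The off-diagonal part of $\tilde U_2^*\tilde U_2$ has norm $o(\sqrt{Lm/N})=o(L^{-1/2})$. Its diagonal entries are $1-O(k/N)$. ∎

The next lemma repairs small errors in a certificate. Its proof uses the chaining argument of Rudelson and Vershynin [12].

**Lemma 3.3.** *W.h.p. the support has the following property. For every $r\in\mathbb C^k$ there is $y$ vanishing on $J$ with $U^*y=r$ and*
$$\|y\|_\infty+\eta\max_{a\notin S}|\langle y,u_a\rangle|=\tilde O(N^{-1/2})\|r\|_2.$$

*Proof.* Let $\Omega$ have the columns $e_l$, $l\notin J$, and $\eta\tilde u_a$, $a\in\mathbb Z_N^2$. Let $W_i$ be $\Omega^*\tilde u_{a_i}$ with its entry at $a_i$ set to zero. These vectors are independent. By (6), their entries are bounded by some $\mu_0=\tilde O(N^{-1/2})$, which we take to be at least $N^{-1/2}$.

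Put $x=\mu_0L^3$ and
$$\Theta=\sup\Big\{\sum_i|\langle h,W_i\rangle|^2:\ \|h\|_1\le1,\ \|\Omega h\|_2\le x\Big\}.$$
By (5), each sum in this supremum has mean at most $2kx^2/(N-1)+2\eta^2L/N=o(x^2)$.

After symmetrization, we obtain a process that is subgaussian for the metric $2\sqrt\Theta\max_i|\langle h-h',W_i\rangle|$. By Maurey's lemma [6, Section 12.5], the $\ell_1$ ball is covered by $\exp(C\mu_0^2L^2/z^2)$ balls of radius $z$ in the seminorm $\max_i|\langle\cdot,W_i\rangle|$. Apply Dudley's bound over $\mu_0/N\le z\le\mu_0$, and Cauchy–Schwarz below that scale. This gives
$$\mathbb E\Theta\le o(x^2)+C\mu_0L^2\sqrt{\mathbb E\Theta}.$$
Thus $\Theta=o(x^2)$ w.h.p.

Suppose that $h$ vanishes on $S$ and $\Omega h=\tilde Uz$. Then
$$\sum_i|\langle h,W_i\rangle|^2=\|\tilde U^*\Omega h\|_2^2\ge\tfrac12\|\Omega h\|_2^2.$$
If $\|\Omega h\|_2>x\|h\|_1$, rescaling to $\|\Omega h\|_2=x$ contradicts the bound on $\Theta$. Therefore $\|z\|_2\le2x\|h\|_1$.

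By the Hahn–Banach theorem, the functional $h\mapsto\langle z,r\rangle$ on such vectors equals $\langle h,g\rangle$ for some $g$ with $\|g\|_\infty\le2x\|r\|_2$. Consider now all pairs $(z,h)$ with $h$ vanishing on $S$. The functional $\langle z,r\rangle-\langle h,g\rangle$ is zero whenever $\tilde Uz-\Omega h=0$. It therefore equals $\langle\tilde Uz-\Omega h,y\rangle$ for some $y$ vanishing on $J$. This $y$ has the required properties. ∎

### 3.3. A martingale

Both halves of the theorem use the same random vector. Let $\tau\in[0,1)$, which may depend on $N$. Let $s^{(j)}$ be the average of the active phases in cluster $j$, and put
$$\zeta=(1-\tau)\sum_{j\in J}s^{(j)}e_j,\qquad\nu_i=s_i-\zeta(j_i),\qquad Z=\kappa U\nu,$$
where
$$\kappa^2=\frac{N-1}{k-|J|+\tau^2|J|}\sim\frac N{m+k\tau^2}.$$
We have $\nu=\Lambda s$ for a symmetric contraction $\Lambda$. It is block diagonal with respect to the clusters and equals $\tau I$ on $S_1$.

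Enumerate the occupied clusters, and let $X_n$ be the contribution of the $n$th one to $Z$. The $X_n$ are independent, and their laws are invariant under multiplication by unimodular scalars. If the $n$th cluster is $j$, then (5) gives
$$\mathbb EX_nX_n^*=p_n(I-e_je_j^*),\qquad p_n=\frac{\kappa^2(n_j-1+\tau^2)}{N-1}.\tag{8}$$
Moreover $\sum p_n=1$, $p_n\le2L/m$ and $\|X_n\|_\infty\le2L\sqrt{p_n}$.

Write $Z_n=X_1+\dots+X_n$ and $r_n=p_1+\dots+p_n$. For a function $\varphi$ on $\mathbb C$, put $\varphi_r(z)=\mathbb E\varphi(z+\sqrt r\,G)$.

**Lemma 3.4.** *Let $\varphi:\mathbb C\to\mathbb R$ have derivatives of orders $1$ to $4$ bounded by a constant. Fix $n$, a coordinate $l$, and a real vector $b$ with $\|b\|_\infty\le2/N$. With probability $1-O(e^{-cL^2})$,*
$$\varphi(Z_n(l))=\varphi_{r_n}(0)+\sum_{i\le n}\nabla\varphi_{r_n-r_{i-1}}(Z_{i-1}(l))\cdot X_i(l)+\tilde O(m^{-1/2}),\tag{9}$$
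$$\sum_{l'}b(l')\big(\varphi(Z_n(l'))-\varphi_{r_n}(0)\big)=\tilde O(m^{-1/2}).\tag{10}$$

*Proof.* Telescope $\varphi_{r_n-r_i}(Z_i(l))$, and use Taylor's formula with $\partial_r\varphi_r=\frac14\operatorname{tr}\nabla^2\varphi_r$. The $i$th step consists of the linear term in (9), a remainder $O(L^3p_i^{3/2})$, and the term
$$\tfrac12\nabla^2\varphi_r[X_i(l),X_i(l)]-\tfrac14p_i\operatorname{tr}\nabla^2\varphi_r,\qquad r=r_n-r_{i-1},$$
with derivatives taken at $Z_{i-1}(l)$. The remainders sum to $\tilde O(m^{-1/2})$. The displayed terms are $O(L^2p_i)$. By (8), all but at most one of them have conditional mean zero. Since $\sum p_i^2\le2L/m$, (F) proves (9).

Now sum (9) against $b$. The linear terms form a martingale with increments $\tilde O(m^{-1/2})$. By (8), its quadratic variation is $O(\|b\|_2^2)=O(1/N)$. So (F) proves (10). ∎

Fix a profile $f$. Let $D_n$ be the real-linear operator on $\mathbb C^N$ that acts on coordinate $l$ by the Jacobian of $f_{1-r_{n-1}}$ at $Z_{n-1}(l)$.

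Let $\mathcal J_r$ be the Jacobian of $f_{1-r}$ at $\sqrt r\,G$. Rotation invariance and Gaussian integration by parts give $\mathbb E\mathcal J_r=d_fI$ and $\mathbb E\mathcal J_r\mathcal J_r^T=\sigma(r)^2I$, with $\sigma$ continuous. By Itô's isometry, $\int_0^1\sigma(r)^2dr=\sigma_f^2$. With $\sigma_n=\sigma(r_{n-1})$, it follows that $\sum p_n\sigma_n^2\to\sigma_f^2$.

Let $\mathcal X$ be the set of unimodular multiples of the vectors $u_a$ and $\tilde u_a$. Apply (10) to the entries of the Jacobians and to their products. By real bilinearity it is enough to consider the multiples $1$ and $i$. We find $\delta=\tilde O(m^{-1/2})$, with $\delta\ge m^{-1/2}$, such that w.h.p., for all $n$ and all $x,y\in\mathcal X$,
$$|(D_nx,y)-d_f(x,y)|\le\delta,\qquad|(D_n^Tx,D_n^Ty)-\sigma_n^2(x,y)|\le\delta.\tag{11}$$

We replace $D_n$ by zero whenever it violates (11). It is then still a function of the earlier clusters. Put $V=\sum_nD_nX_n$. By (9), w.h.p.
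$$\|V-f(Z)\|_\infty=\tilde O(m^{-1/2}).\tag{12}$$
By (6), (8) and (11), any $x,y\in\mathcal X$ that do not belong to the $n$th cluster satisfy
$$|(D_nX_n,x)|=\tilde O(\kappa m^{-1/2}),\qquad\big|\mathbb E_{n-1}(D_nX_n,x)(D_nX_n,y)\big|\le\frac{p_n}2\big(\sigma_n^2|\langle x,y\rangle|+2\delta\big).\tag{13}$$
These bounds, and the identity $\mathbb E_{n-1}D_nX_n=0$, remain true if we also condition on the data of any clusters other than the $n$th.

## 4. Recovery below the threshold

### 4.1. An approximate certificate

Let $k\sim(1-\varepsilon)k_*$, and take $f$ and $\gamma$ from Lemma 3.1(i). Fix $\varepsilon_1\in(0,1/8)$ such that $\alpha_0\sigma_f^2/(\gamma d_f^2)<(1-8\varepsilon_1)^2$. Put
$$\rho=\frac1{\eta\kappa d_f},\qquad Y^0=\rho\tilde V+\zeta.$$
By (T), there is an absolute constant $C_0$ such that w.h.p. $|\langle\zeta,u_a\rangle|\le C_0(1-\tau)$ for all $a$.

After passing to a further subsequence, we choose $\tau$ as follows.

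- If $\eta\sqrt L\to0$, let $\tau^2=\gamma m/((1-\gamma)k)$. Then $\tau\to0$, $\eta=o(\tau)$ and $\rho^2\to\beta_0/((1-\gamma)d_f^2)$.
- If $\eta\sqrt L\ge c$, let $\tau=\min(\eta L^{1/4},\tau_0)$. Here $\tau_0\in(1/2,1)$ is a constant with $C_0\eta(1-\tau_0)\le\varepsilon_1/4$ for all $N$. Then $m=o(k\tau^2)$ and $\rho\to0$.

In both cases $\rho=O(1)$, $\eta=O(\tau)$, $\tau\ge cN^{-1/8}$ and $\kappa\to\infty$. For large $N$ we also have
$$\rho\|f\|_\infty\le1-\tau-c,\qquad\frac{\eta^2\rho^2\sigma_f^2L}{\tau^2}\le(1-8\varepsilon_1)^2-c,\qquad C_0\eta(1-\tau)\le\frac{\varepsilon_1\tau}2.\tag{14}$$

Set $\nu_a=0$ for $a\notin S$, and define
$$\Delta_a=\langle Y^0,u_a\rangle-\nu_a/\eta.$$
Thus $\langle Y^0,\psi_a\rangle=s_a+\eta\Delta_a$ for $a\in S$.

**Lemma 4.1.** *The following hold w.h.p.*

(i) *$|Y^0(l)|\le1-\tau$ for all $l$, and $|Y^0(l)|\le1-\tau-c$ for $l\notin J$.*

(ii) *$\Delta_a=\tilde O(1)$ for all $a$.*

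(iii) *Apart from at most $N^{1-c}$ exceptions, $\eta|\Delta_a|\le(1-6\varepsilon_1)\tau$ for $a\notin S$, and $\eta|\Delta_a|\le2\varepsilon_1\tau$ for $a\in S_1$.*

*Proof.* Part (i) follows from (12) and (14).

Let $\Gamma_a=\rho\sum_n\langle D_nX_n,\tilde u_a\rangle$, where the cluster of $a$ is omitted from the sum. Evaluating the omitted term by (6) and (11), we get
$$\eta\Delta_a=\eta\Gamma_a+\eta\langle\zeta,u_a\rangle+O(|\nu_a|k/N)+\tilde O(m^{-1/2}).\tag{15}$$
Condition on the data of the cluster of $a$. By (13), each real projection of $\eta\Gamma_a$ is a martingale with increments $\tilde O(m^{-1/2})$ and quadratic variation at most $\eta^2\rho^2(\sigma_f^2+o(1))/2$. Since $m^{-1/2}$ and $k/N$ are $O(\eta)$, (F) and (15) give (ii).

The increments are also $o(\tau/L)$. Apply (F) in a sufficiently fine finite set of directions, and use (14). For each fixed $x>0$ and large $N$, we obtain
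$$\mathbb P(\eta|\Gamma_a|>x\tau)\le N^{-x^2/(1-8\varepsilon_1)^2}.$$
Use $x=1-7\varepsilon_1$ for all $N^2$ atoms. Use $x=\varepsilon_1$ for the atoms of $S_1$, which the conditioning allows. Markov's inequality, (14) and (15) now give (iii). ∎

It is convenient to compare $\Delta_S$ with its Lipschitz counterpart
$$\Delta'=\rho\tilde U^*f(Z)+U^*\zeta-\nu/\eta.$$
By (12), w.h.p.
$$\|\Delta_S-\Delta'\|_2=\tilde O\big(\sqrt{N/m}\big).\tag{16}$$
As $\Psi$ is injective, it remains to turn $Y^0$ into a certificate with strict inequalities.

### 4.2. The case $\eta\le N^{-c}$

Here $k\asymp\eta N$, $m\asymp\eta^2N$ and $\tau\asymp\sqrt\eta$. Let
$$y=\eta\sum_{i\in S_1}\Delta_{a_i}e_{j_i},$$
so that $\|y\|_\infty=\tilde O(\eta)$. The number $\langle y,u_a\rangle$ is the inner product of $\eta\Delta_S$ with a fixed vector of norm $O(\sqrt{k/N})$.

Given a support as in Lemma 3.2, $\eta\Delta'$ is an odd, $O(1)$-Lipschitz function of $s$. By (16), it lies within $\tilde O(1)$ of $\eta\Delta_S$. Hence (T) gives $\langle y,u_a\rangle=\tilde O(\sqrt{k/N})$ for all $a$, w.h.p.

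Consequently $\Psi^*(Y^0-y)=s+\eta r$, where $r_i=\tilde O(\sqrt{k/N})$ on $S_1$ and $r_i=\tilde O(1)$ on $S_2$. Thus $\|r\|_2=\tilde O(\sqrt m)$. Let $y'$ be the vector that Lemma 3.3 provides for $r$, and put $Y=Y^0-y-y'$. Then $\Psi^*Y=s$, and for $a\notin S$,
$$|\langle Y,\psi_a\rangle|\le\|Y\|_\infty+\eta|\langle Y,u_a\rangle|\le1-\tau+\tilde O(\eta)<1.$$
This proves recovery in the present case.

### 4.3. The case $\eta=N^{-o(1)}$

Now $m=N^{1-o(1)}$, and $\kappa$ and $1/\tau$ are $\tilde O(1)$. Logarithmic losses are no longer affordable, so we need a sharper bound for the nonlinear part $g(z)=f(z)-d_fz$ of the profile.

**Lemma 4.2.** *W.h.p. the support has the following property. For each fixed $b\in\mathbb C^N$, the bound $|\langle g(Z),b\rangle|\le C\sqrt L\,\|b\|_2$ holds with probability at least $1-2N^{-3}$ over the phases.*

*Proof.* Write $Z=Xs$ with $X=\kappa U\Lambda$. The entries of $X$ are $\tilde O(N^{-1/2})$, and $\|X\|=\tilde O(1)$ by Lemma 3.2. By (8) and Hoeffding's inequality over the clusters, w.h.p. all entries of $XX^*-I$ are $\tilde O(N^{-1/2})$. Fix such a support, and let $\|b\|_2=1$.

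The Wirtinger derivatives of $g$ are bounded and even, and have Gaussian mean zero. The gradient of $(g(Z),b)$ is therefore bounded in norm by the sum of two expressions of the form
$$W(b)=\|X^*(\varphi(Z)\,b)\|_2.$$
Here the product is coordinatewise, $b$ may be conjugated, and $\varphi$ is one of these derivatives or its conjugate. We claim that $\|W(b)\|_{L^p}=O(1)$ for $p=3L$.

Split $b=b'+b''$, where $b'$ contains the entries of modulus greater than $N^{-1/8}$. There are at most $N^{1/4}$ of them. The corresponding principal submatrix of $XX^*$ has norm $O(1)$, so $W(b')=O(1)$ for all $s$.

The function $W(b'')$ is $\tilde O(N^{-1/8})$-Lipschitz. By (T), it suffices to bound its second moment. For $l\ne l'$ we have
$$\mathbb E\,\varphi(Z(l))\overline{\varphi(Z(l'))}=\tilde O(1/N).\tag{17}$$
Indeed, replace the phases one at a time by standard complex Gaussians. Their moments agree up to order three, so Taylor's formula bounds the total error by $\tilde O(k/N^2)$. The resulting Gaussian pair has variances $1+\tilde O(N^{-1/2})$ and correlation $\tilde O(N^{-1/2})$. Each factor in (17) then has mean $\tilde O(N^{-1/2})$. Since $\varphi$ is even, its Hermite expansion has no linear term, and the covariance is bounded by a constant times the squared modulus of the correlation. This proves (17).

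Expanding the square now gives
$$\mathbb EW(b'')^2\le O(1)+\tilde O(N^{-3/2})\|b''\|_1^2=O(1),$$
which proves the claim. As $g$ is odd, $(g(Z),b)$ has mean zero. By (T), its $L^p$ norm is $O(\sqrt L)$. Apply Markov's inequality for $b$ and for $ib$. ∎

**Lemma 4.3.** *W.h.p. there is a vector $y$, vanishing at all $j$ with $n_j\ge2$, such that $\Psi^*y=\eta\Delta'$ and*
$$\max_{l\notin J}|y(l)|+\max_{a\notin S_2}|\langle y,u_a\rangle|=o(1).$$

*Proof.* Fix a support as in Lemmas 3.2 and 4.2. Put $P=[U_2,\,E_1+\eta U_1]$ and $Q=[\tilde U_2,\,E_1]$. Then $\|P^*Q-I\|=o(1)$. The vector
$$y=Q(P^*Q)^{-1}\begin{pmatrix}\Delta'_{S_2}\\ \eta\Delta'_{S_1}\end{pmatrix}$$
vanishes where required and satisfies $\Psi^*y=\eta\Delta'$.

Let $\xi$ be one of the vectors $e_l$, $l\notin J$, or $u_a$, $a\notin S_2$. Then $\|\tilde U_2^*\xi\|_2=O(k/N)$ and $\|Q^*\xi\|_2=O(\sqrt{k/N})$. We have $\langle y,\xi\rangle=\langle\Delta',w\rangle$, where
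$$w=\begin{pmatrix}w_2\\ \eta w_1\end{pmatrix},\qquad Q^*P\begin{pmatrix}w_2\\ w_1\end{pmatrix}=Q^*\xi.$$
In particular $\|w_1\|_2=O(L^{-1/2})$. The first block row reads
$$\tilde U_2^*\tilde U_2w_2=\tilde U_2^*\xi-\eta\tilde U_2^*U_1w_1.$$
Hence $w=w'+w''$, where $w'$ is supported on $S_2$ and
$$\|w'\|_2=O(k/N),\qquad\|w''\|_2=O(\eta L^{-1/2}).$$

Since $\rho d_f\kappa=1/\eta$, we can write
$$\langle\Delta',w\rangle=\eta^{-1}\langle s,\Lambda Hw\rangle+\langle\zeta,Uw\rangle+\rho\langle g(Z),\tilde Uw\rangle.$$
For the first term, note that $k/N=O(\eta)$ and $\tau\sqrt{k/N}=O(1/\kappa)=O(\eta)$. Lemma 3.2 then gives
$$\|\Lambda Hw\|_2\le\big(\|\tilde U_2^*\tilde U_2-I\|+\tau\|H\|\big)\|w'\|_2+\|H\|\,\|w''\|_2=o(\eta L^{-1/2}).$$
The second term is linear in $s$, with coefficient norm at most $\|E^*U\|\,\|w\|_2=o(L^{-1/2})$. For the third term, $\rho\|\tilde Uw\|_2=o(L^{-1/2})$, because $\rho=O(1)$ and $\rho\eta\to0$.

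By (T) and Lemma 4.2, all three terms are $o(1)$ with probability $1-O(N^{-3})$. A union bound over $\xi$ completes the proof. ∎

Put $Y^1=Y^0-y$. By (16), w.h.p. $\|\Psi^*Y^1-s\|_2=\tilde O(1)$. Consider the inequalities
$$|Y(l)|\le1-\tau+4\varepsilon_1\tau\quad(l\in\mathbb Z_N),\qquad\eta|\langle Y,u_a\rangle|\le(1-5\varepsilon_1)\tau\quad(a\notin S).\tag{18}$$
W.h.p. $Y^1$ violates at most $N^{1-c}$ of them, and all left-hand sides are at most $N$. This follows at once from Lemmas 4.1 and 4.3, except at the coordinates $j_i$ with $i\in S_1$. There we have
$$y(j_i)=\eta\Delta_i'-\eta\langle y,u_{a_i}\rangle=\eta\Delta_i'+o(\tau).$$
By (16), only $\tilde O(1)$ indices have $\eta|\Delta'_i-\Delta_{a_i}|>\varepsilon_1\tau$. So Lemma 4.1(iii) covers these coordinates too.

We remove the remaining violations by a pigeonhole argument modelled on the partial colouring method of discrepancy theory [14]. Fix a support that satisfies Lemma 3.3 and for which the properties just listed have probability at least $1/2$ over $s$. W.h.p. the support is of this kind.

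For each $s$ with these properties, record which inequalities in (18) are violated by $Y^1(s)$. Record also the complex values of the corresponding linear forms, rounded to $N^{-1}\mathbb Z[i]$. There are at most $\exp(CLN^{1-c})$ possible records. Hence one record is shared by a set $\mathcal A$ of phase vectors of measure at least $\exp(-CLN^{1-c})$.

Apply (T) to the distance from $\mathcal A$. W.h.p. there are $s',s''\in\mathcal A$ within Euclidean distance $N^{1/2-c/3}$ of $s$ and $-s$, respectively. Put
$$Y^2=\tfrac12\big(Y^1(s')-Y^1(s'')\big).$$
This vector satisfies all of (18). At an unrecorded inequality this is the triangle inequality, and at a recorded one the two values cancel up to $1/N$. Furthermore, $\|\Psi^*Y^2-s\|_2\le N^{1/2-c/3}+\tilde O(1)$.

Finally, add to $Y^2$ the vector that Lemma 3.3 provides for $r=(s-\Psi^*Y^2)/\eta$. The sum $Y$ satisfies $\Psi^*Y=s$ and
$$|\langle Y,\psi_a\rangle|\le1-\varepsilon_1\tau+N^{-c/3+o(1)}<1\qquad(a\notin S).$$
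This proves the first half of Theorem 2.3. ∎

## 5. Failure above the threshold

Let $k\sim(1+\varepsilon)k_*$. If $\alpha_0=0$, put $\gamma=0$. Otherwise take $f$ and $\gamma$ from Lemma 3.1(ii). In both cases let $\tau^2=\gamma m/((1-\gamma)k)$. Then $\tau\to0$ and $\kappa^2\sim(1-\gamma)N/m$.

### 5.1. A necessary condition

For weights $w_{i,t}\ge0$, with $i\in S_1$ and $t\in\mathbb Z_N$, define
$$v_{i,t}=s_iu_{j_i,t},\qquad\bar w_i=\frac1N\sum_tw_{i,t},\qquad\mathcal R=\frac1N\sum_{i,t}w_{i,t}v_{i,t}-\sum_i(\bar w_i-1)s_iu_{a_i}.$$

**Proposition 5.1.** *W.h.p. the following holds. If a certificate exists, then for all nonnegative weights*
$$\|Z-\kappa\tau\mathcal R\|_1\ge(1-o(1))\,N\sqrt{(1-\gamma)\beta}.\tag{19}$$

*Proof.* Let $Y$ satisfy (2). Averaging over each cluster gives $\|Y\|_\infty\le1$.

For $i\in S_1$ we have $(Y,s_i\psi_{a_i})=1\ge(Y,s_i\psi_{j_i,t})$. Hence $(Y,s_iu_{a_i}-v_{i,t})\ge0$ for all $t$.

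In a cluster $j$ with $n_j\ge2$, we have $\eta\langle Y,u_{a_i}\rangle=s_i-Y(j)$ and $\nu_i=s_i-s^{(j)}+\tau s^{(j)}$. Summing over its active atoms gives
$$\eta\sum_i(Y,\nu_iu_{a_i})\ge\sum_i|s_i-s^{(j)}|^2-\tau n_j.$$
The sums on the right are independent for different clusters, are bounded by $L$, and have means $n_j-1$. So w.h.p. the right-hand sides add up to $(1+o(1))m$.

Now pair $Y$ with the identity
$$Z-\kappa\tau\mathcal R=\kappa\sum_{i\in S_2}\nu_iu_{a_i}+\frac{\kappa\tau}N\sum_{i\in S_1}\sum_tw_{i,t}(s_iu_{a_i}-v_{i,t}).$$
This gives $\|Z-\kappa\tau\mathcal R\|_1\ge(1-o(1))\kappa m/\eta$, which is (19). ∎

### 5.2. Choice of the weights

We use Riesz products, stopped before they become too large. The barycentre of the weights then moves according to their second moment matrix, much as in Eldan's stochastic localization [5].

**Proposition 5.2.** *If $\sigma_f^2<\gamma\alpha_0$, then w.h.p. there are nonnegative weights with $\|\kappa\tau\mathcal R-f(Z)\|_2\le N^{1/2-c}$.*

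*Proof.* Here $k\asymp N/L$, so $m\asymp N/L^2$ and $\kappa=\tilde O(1)$. Fix a large integer $h_0$ and put $q=\lfloor|S_1|/h_0\rfloor$. Partition the occupied clusters into $h_0$ classes, each containing $q$ designated atoms of $S_1$. The other atoms of $S_1$ get the weights $w_{i,t}=1$. By (5), they contribute nothing to $\mathcal R$.

Define $\theta$ by
$$\kappa\tau\theta\,\frac q{2N}(h_0-1)=1.$$
Since $\kappa^2\tau^2\sim\gamma N/k$, we have $\theta^2=O(L)$ and
$$\frac{\theta^2\sigma_f^2}{4L}\to\Big(\frac{h_0}{h_0-1}\Big)^2\frac{\sigma_f^2}{\gamma\alpha_0}.$$
Choose $h_0$ and $x\in(0,1/2)$ so that this limit is less than $1-2x$.

Fix a class $h$, and reveal the data of its clusters at time zero. For each of its designated atoms $i$ and each $t$, start with $w_{i,t}=1$. At step $n$, multiply $w_{i,t}$ by
$$1+\theta\,(D_nX_n,v_{i,t}),$$
provided that the $n$th cluster is outside the class and that currently $w_{i,t}\le N^{1-x}$. By (13), the factors are $1+\tilde O(N^{-1/2})$. So the weights are positive martingales of mean one, bounded by $2N^{1-x}$.

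We need two moment bounds. Both hold at every step, conditionally on the data of the class. First, by (6) and (13), two different weights satisfy
$$\mathbb E\,w_{i,t}w_{i',t'}\le\prod_n\big(1+p_n\tilde O(N^{-1/2})\big)\le1+N^{-1/3}.\tag{20}$$
Second, for $y=o(1)$ we have $(1+y)^{1+x}\le1+(1+x)y+(1+o(1))x(1+x)y^2/2$. With (13) this gives $\mathbb Ew_{i,t}^{1+x}\le N^{x(1+x)(1-2x)}$, and therefore
$$\mathbb E\big[w_{i,t}\mathbf 1_{\{w_{i,t}>N^{1-x}\}}\big]\le N^{-2x^3}.\tag{21}$$

Let $R_h=N^{-1}\sum_{i,t}w_{i,t}v_{i,t}$, where $i$ runs over the designated atoms of the class. It starts at zero, by (5). At a step $n$ outside the class, its increment is $\theta F_nD_nX_n$, where
$$F_n=\frac1N\sum_{i,t}w_{i,t}\mathbf 1_{\{w_{i,t}\le N^{1-x}\}}\,v_{i,t}\otimes v_{i,t}$$
acts on $\mathbb C^N=\mathbb R^{2N}$ and uses the weights before that step. By (21), $\mathbb E\operatorname{tr}F_n\ge q(1-N^{-c})$.

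For $i\ne i'$, averaging over the phases gives $\mathbb E(v_{i,t},v_{i',t'})^2=\frac12|\langle u_{j_i,t},u_{j_{i'},t'}\rangle|^2$. We split $\operatorname{tr}F_n^2$ into the diagonal terms, the other terms with $i=i'$, and the terms with $i\ne i'$. By (5) and (20),
$$\mathbb E\operatorname{tr}F_n^2\le qN^{-x}+\frac{2q}{(N-1)^2}+(1+N^{-1/3})\frac{q^2}{2(N-1)}\le(1+N^{-c})\frac{q^2}{2N}.$$
It follows that
$$\mathbb E\Big\|F_n-\frac q{2N}I\Big\|_{HS}^2=\mathbb E\operatorname{tr}F_n^2-\frac qN\,\mathbb E\operatorname{tr}F_n+\frac{q^2}{2N}\le N^{1-c}.$$

Let $V_h$ be the sum of $D_nX_n$ over the clusters outside the class. Martingale increments are orthogonal, and the real covariance of $X_n$ is at most $p_nI/2$. Hence
$$\mathbb E\Big\|R_h-\frac{\theta q}{2N}V_h\Big\|_2^2\le C\theta^2N^{1-c}.$$
We have $\sum_hV_h=(h_0-1)V$. By the choice of $\theta$, w.h.p. $\|\kappa\tau\sum_hR_h-V\|_2\le N^{1/2-c}$.

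Finally, (20) gives $\mathbb E(\bar w_i-1)^2\le2N^{-x}+N^{-1/3}$. Since $\|U\|\le2$ w.h.p., the second sum in $\mathcal R$ also has norm at most $N^{1/2-c}$ w.h.p. Together with (12), this proves the proposition. ∎

*Proof of the second half of Theorem 2.3.* If $\alpha_0=0$, then $\tau=0$. Applying (10) to smooth uniform approximations of $|z|$ gives w.h.p.
$$\|Z\|_1=\big(\tfrac{\sqrt\pi}2+o(1)\big)N.$$
Since $\beta_0>\pi/4$, inequality (19) fails.

If $\alpha_0>0$, Proposition 5.2 provides weights with
$$\|Z-\kappa\tau\mathcal R\|_1\le\|Z-f(Z)\|_1+N^{1-c}.$$
When $f$ is the identity, (19) fails because $\beta\ge c/L^2$. Otherwise (10) gives $\|Z-f(Z)\|_1=(\mathbb E|G-f(G)|+o(1))N$ w.h.p., and (19) fails by Lemma 3.1(ii).

In every case, w.h.p. no certificate exists, so the signal is not recovered. ∎

**Remark 5.3.** Theorem 2.3 is asymptotic and gives no error estimate in a dimension as small as $N=43$, which was used in [2]. We have not treated difference sets with $K=o(N)$. We also do not know whether (3) can be dropped when $N-K>N^{2/3}$, that is, whether the threshold of every dense difference set is determined by $N$ and $K$ alone.
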